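# The Resolution Limit of an Arbitrary Line Spectral Decomposition via Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

Abstract—**Atomic norm minimization is known to recover point sources that are well separated, or that all have the same sign. We determine how many Fourier coefficients it needs for an arbitrary configuration on the circle. An equilibrium problem attached to the support groups the sources into resolution cells. For real signs, we compare the recovery threshold with the first cutoff at which no cell contains both signs. The two always agree up to an absolute constant, and their ratio tends to one whenever they are large compared with the two-point Bernstein bound. The threshold is also comparable to an explicit Beurling-Malliavin density. For complex signs, we characterize it up to an absolute constant.**

## I. INTRODUCTION

A basic question about an atomic norm [1] is which decompositions attain it. For line spectral atoms, this asks which measures with $r$ point masses are recovered by total variation minimization from their Fourier coefficients of order at most $n$.

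Two kinds of sufficient conditions are available. Candès and Fernandez-Granda [2] proved that, for large $n$, a separation of $4\pi/n$ suffices for all signs. This was lowered to $2.52\pi/n$ in [3]. Positive measures need no separation, and $n\ge r$ suffices [4]. Their stability is studied in [5], [6].

In the other direction, Tang [7] used Bernstein's inequality to show that opposite signs must be $2/n$ apart. Duval and Peyré [8] obtained $\pi/n$, and Ferreira Da Costa and Dai [9] found failures at separations asymptotic to $2\pi/n$. Debarre, Denoyelle and Fageot [10] decide from the data whether the minimizer is unique, which leaves open whether it is the measure that produced the data. Barvinok, Lee and Novik [11] obtained sharp results for certain antipodally symmetric configurations.

As stressed in [7], the resolution limit depends on the sign pattern. These results do not determine it for a general configuration, in which clusters of different signs may occur at many scales. To our knowledge, even its order of magnitude was unknown.

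We give an electrostatic answer. Fix a charge $2$ at every source, and let an additional positive charge $2(N-r)$ settle on the circle. The free charge leaves holes around the sources, which we call resolution cells. The cells shrink and split as $N$ grows. Let $N^\star$ be the level after which no cell contains both signs, and let $\Delta$ be the least distance between opposite signs. We prove that the least cutoff for exact recovery is
$$n^\star=N^\star\left(1+O\big((N^\star\Delta)^{-1/4}\big)\right),$$
uniformly over all real configurations containing both signs. Thus either the bound of [7] has the correct order, or the equilibrium threshold is asymptotically exact. We also express $n^\star$, up to absolute constants, through a density of Beurling-Malliavin type [12] and through the imaging function of MUSIC [13]. A further theorem treats complex signs.

Several tools come from earlier work. Weighted equilibrium measures are treated in [14], and Koosis used least superharmonic majorants in the Beurling-Malliavin theory [15]. Our choice of radii in Section IV-E adapts an idea of Nazarov [16]. Discretizing a potential and solving a $\bar\partial$ equation are established methods of interpolation by entire functions [17], [18]. The Chebyshev composition in Section IV-F is the one underlying amplitude amplification [19].

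Section II defines the resolution cells. Section III states the results, and Section IV proves them. Section V lists what remains open.

## II. ATOMS AND RESOLUTION CELLS

### A. Atoms and the critical degree

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We identify sets and functions on $\mathbb T$ with their periodic lifts. The letters $c,C$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. A polynomial is trigonometric unless stated otherwise.

The atoms are $a_n(\theta)=(e^{ik\theta})_{|k|\le n}$. Fix
$$\mu^\star=\sum_{j=1}^r c_j\delta_{\theta_j},\qquad S=\{\theta_1,\dots,\theta_r\},\qquad \nu=\sum_{j=1}^r\delta_{\theta_j},$$
with distinct $\theta_j$ in cyclic order, nonzero coefficients, and signs $u_j=c_j/|c_j|$. Consider the following program over complex measures:
$$\text{minimize }\|\mu\|_{\rm TV}\quad\text{subject to}\quad \int a_n\,d\mu=\int a_n\,d\mu^\star. \tag{1}$$

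**Definition 1.** The *critical degree* $n^\star$ is the least $n\ge1$ for which $\mu^\star$ is the unique solution of (1).

The feasible set shrinks with $n$, so recovery succeeds exactly when $n\ge n^\star$.

A *gap* is a component of $\mathbb T\setminus S$. For real signs, a *transition gap* is a gap whose endpoints have opposite signs. The least length of a transition gap is $\Delta$.

### B. Barriers and cells

Let $\Lambda$ and $P_y$ be the Fourier multipliers $|k|$ and $e^{-y|k|}$. On the line, $P_y$ is convolution with $y/(\pi(t^2+y^2))$. The potential
$$U^\mu(z)=-\int_{\mathbb T}\log\left|2\sin\frac{z-s}{2}\right|d\mu(s)$$
of a real measure satisfies
$$\Lambda U^\mu=\pi\mu-\tfrac12\mu(\mathbb T),\qquad U^\mu(x+iy)=P_{|y|}U^\mu(x)-\tfrac12\mu(\mathbb T)|y|. \tag{2}$$

Suppose $w\in L^1(\mathbb T)$ and $\Lambda w+N\ge0$ as a distribution. Then $w$ is a constant plus the potential of a positive measure of mass $2N$. We always use this representative. It is superharmonic on $\mathbb C$ and decreases with $|y|$, so
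$$w(x)\ge w(x+iy)=P_{|y|}w(x)-N|y|. \tag{3}$$

**Definition 2.** A *barrier at level $N$* is a function $w\in L^1(\mathbb T)$ with
$$w\ge0,\qquad \Lambda w+N\ge2\pi\nu.$$

Integration shows that a barrier has $N\ge r$. By (3), it is nonnegative at every real point.

For $N>r$, let $\lambda_N$ minimize $\int(U^\lambda+4U^\nu)\,d\lambda$ among positive measures on $\mathbb T$ of mass $2(N-r)$. By [14, Theorem I.1.3], the minimizer exists and is unique, and there is a constant $F$ such that
$$w_N=U^{2\nu+\lambda_N}-F$$
is nonnegative on $\mathbb T$ outside a set of capacity zero and nonpositive on $\operatorname{supp}\lambda_N$. Hence $w_N$ is a barrier that vanishes on $\operatorname{supp}\lambda_N$. In particular, $U^{\lambda_N}$ is continuous on its support, and therefore everywhere by the continuity principle.

This is the least barrier at level $N$. Indeed, let $w$ be another. In the variable $e^{iz}$, the difference $w-w_N$ is superharmonic on the Riemann sphere off $\operatorname{supp}\lambda_N$. It is lower semicontinuous and nonnegative on that support, so the minimum principle applies.

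**Definition 3.** The *contact set* is $E_N=\{t\in\mathbb T:w_N(t)=0\}$. The components of its complement are the *resolution cells* at level $N$.

A barrier remains one at higher levels, so $w_N$ decreases and the cells shrink as $N$ grows. The cells cover $S$ and do not depend on the coefficients.

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR ATOMIC DECOMPOSITIONS

### A. Conditions for real signs

Define
$$N^\star=\inf\{N>r:\text{no cell at level }N\text{ contains both signs}\}.$$
The condition says that $E_N$ meets every transition gap. If all signs agree, then $N^\star=r$, the classical threshold for positive measures. For the rest of this subsection, both signs occur.

**Theorem 1.** *For every support and every real sign pattern containing both signs, $N^\star\Delta\ge c$ and*
$$\tfrac12N^\star\le n^\star\le CN^\star,\qquad \left|\frac{n^\star}{N^\star}-1\right|\le \frac{C}{(N^\star\Delta)^{1/4}}.$$

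The order of $n^\star$ can be found without solving the equilibrium problem. Call an arc $I$ of positive length *$N$-dense* if $\nu(I)\ge N|I|$. For $x\notin S$, let $B(x)$ be the infimum of those $N>0$ for which every family of disjoint $N$-dense arcs satisfies
$$\sum_I\frac{|I|^2}{\operatorname{dist}(x,I)^2}\le1. \tag{4}$$
This is a scale-invariant form of the shortness condition of [12]. We also use the noise-space correlation of MUSIC,
$$\Phi_m(t)=\frac{\operatorname{dist}\big(a_m(t),\operatorname{span}\{a_m(\theta_j)\}_{j=1}^r\big)}{\sqrt{2m+1}}.$$

**Theorem 2.** *The following hold uniformly over the configurations of Theorem 1.*

1) *Let $B$ be the maximum of $B(x)$ over the midpoints of the transition gaps. Then $n^\star\asymp B$.*

2) *Let $m^\star$ be the least $m$ such that $\Phi_m\ge1/2$ somewhere in each transition gap. Then $n^\star\asymp m^\star$.*

3) *Let $D$ be the maximum of $\nu(I)/|I|$ over arcs containing both signs. Then*
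$$cD\le n^\star\le CD\sqrt{\log r},$$
*and both orders are attained for arbitrarily large $r$.*

Part 2) is a Rayleigh criterion. Up to a constant factor in bandwidth, the atomic norm succeeds exactly when the noiseless MUSIC image $1/\Phi_m$ dips to height $2$ between opposite signs.

**Example 1.**

1) *Signed clusters.* Suppose every arc of length $\Delta$ holds at most $k$ sources. Then $n^\star\le Ck/\Delta$, however close sources of equal sign may be.

   To see this, take $N=11k/\Delta$. An $N$-dense arc has length at most $\Delta/10$, so it lies at least $\Delta/4$ from the midpoint $x$ of a transition gap. Disjoint such arcs at distance in $[i\Delta/4,(i+1)\Delta/4)$ from $x$ hold at most $2k$ sources in total. The sum in (4) is therefore at most $(8/11)^2\sum_{i\ge1}i^{-2}<1$.

2) *An exact asymptotic.* Take any $k$ points in $[-\pi/(2p),\pi/(2p)]$ and their rotations by multiples of $2\pi/p$. Give each of the $p$ clusters a sign, using both signs. Then $n^\star=(1+O(k^{-1/4}))\,r$, so the signs cost asymptotically nothing.

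   Indeed, $R(t)=\prod_{j\le k}\sin^2(p(t-\theta_j)/2)$ has degree $r=pk$ and satisfies $R(\pi/p-t)\ge R(t)$ for $|t|\le\pi/(2p)$. It attains its maximum between every two consecutive clusters. By (2), $-\log(R/\max R)$ is a barrier at level $r$. Hence $N^\star=r$ and $N^\star\Delta\ge\pi k$.

3) *Interaction of scales.* Let $r=2^p$ with $p\ge5$. Put a negative source at $0$ and $2^k$ positive sources in $[2^k/r,\,2^k/r+r^{-2}]$ for $0\le k<p$. Then $D\le2r$, but $n^\star\asymp r\sqrt{\log r}$.

   For the lower bound, take $N=r\sqrt p/2$. The arcs $[2^k/r,\,2^k/r+2^k/N]$ are disjoint and $N$-dense, and their sum in (4) at $x=1/(2r)$ is at least $4$.

### B. Conditions for complex signs

For complex coefficients, the phase may vary within a cell, but it must do so analytically.

**Definition 4.** The signs are *$N$-coherent* if, for each cell $I$ at level $N$, there is a function $\phi$ holomorphic in the open disc with diameter $I$ such that
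$$\phi(I)\subset\mathbb R,\qquad |\phi'|\le N,\qquad e^{i\phi(\theta_j)}=u_j\quad(\theta_j\in I).$$

Coherence persists as $N$ increases, since the discs shrink.

**Theorem 3.** *For every support and all complex signs,*
$$n^\star\asymp\inf\{N>r:\text{the signs are }N\text{-coherent}\}.$$

## IV. DUALITY, POTENTIAL INEQUALITIES, AND RESOLUTION LIMIT

### A. Duality

A *certificate* is a polynomial $Q$ with $|Q|\le1$ on $\mathbb T$ and $Q(\theta_j)=u_j$. For real signs, we may replace it by its real part.

**Proposition 1.** *The measure $\mu^\star$ solves (1) if and only if there is a certificate of degree at most $n$. If that certificate has $|Q|\not\equiv1$, the solution is unique. If $\mu^\star$ is the unique solution, then $r\le4n+2$.*

*Proof:* The first statement is standard duality [2], [7]. Every solution is supported on the zeros of $1-|Q|^2$. If this polynomial is nonzero, it has at most $2n$ distinct real zeros, and the corresponding atoms are linearly independent.

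If $r>4n+2$, there are real $t_j$, not all zero, with $\sum t_ju_ja_n(\theta_j)=0$. For small $\epsilon$, one of the feasible measures $\mu^\star\pm\epsilon\sum t_ju_j\delta_{\theta_j}$ has no larger norm than $\mu^\star$. ∎

### B. Inequalities for potentials

We need two sources of barriers. First, let $R\ne0$ have degree at most $m$, and let $\nu_R$ count its real zeros with multiplicity. Factoring $R$ and using (2) gives
$$\Lambda(-\log|R|)+m\ge\pi\nu_R, \tag{5}$$
since nonreal zeros contribute positive Poisson kernels. Thus $-\log R$ is a barrier at level $m$ whenever $0\le R\le1$ and $R|_S=0$.

Second, fix a smooth nonnegative cutoff, equal to $1$ near $0$ and compactly supported in $(-1,1)$. Let $\psi$ be its product with $\log(1/|t|)$. On the line,
$$\Lambda\big[\psi(\cdot/\rho)\big]\ge\pi\delta_0-\frac{C\rho}{\rho^2+t^2}. \tag{6}$$
By scaling, it suffices to check $\rho=1$. For $|t|\le2$, note that $\psi$ differs by a smooth bounded function from $\frac12\log(1+t^{-2})$, whose image under $\Lambda$ is $\pi\delta_0-(1+t^2)^{-1}$. For $|t|>2$, use $\Lambda\psi(t)=-\frac1\pi\int\psi(s)(t-s)^{-2}ds$. For $\rho\le\pi$, periodization gives (6) on $\mathbb T$.

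**Lemma 1.** *Let $N>r$.*

1) *Every cell contains a point of $S$. Hence the intersection of $E_N$ with a gap is an interval, possibly empty or a point.*

2) *We have $\lambda_N\le(N/\pi)\,dt$, and for every $x\in E_N$,*
$$\int_{\mathbb R}\frac{w_N(t)}{(t-x)^2}\,dt\le\pi N. \tag{7}$$

3) *If $N'>N$ and $(\alpha,\beta)$ misses $E_{N'}$, then*
$$w_N(t)\ge(N'-N)\sqrt{(t-\alpha)(\beta-t)},\qquad \alpha<t<\beta. \tag{8}$$

*Proof:* 1) On a cell without points of $S$, the function $w_N$ would be convex, positive, and zero at both ends. This is impossible.

2) For $x\in E_N$, (3) gives $P_yw_N(x)\le Ny$. Divide by $y$ and let $y\downarrow0$ to get (7). Also,
$$\pi\int_0^yP_s(2\nu+\lambda_N)(x)\,ds=-w_N(x+iy)\le Ny.$$
As $s\downarrow0$, $P_s\lambda_N$ tends to the density of $\lambda_N$ almost everywhere, and to infinity almost everywhere with respect to its singular part. Since $\lambda_N$ is carried by $E_N$, the density bound follows.

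3) The difference $w_N-w_{N'}$ extends continuously to $\mathbb C$, is nonnegative on $\mathbb R$, and is harmonic off $\mathbb R\setminus(\alpha,\beta)$. It equals $(N'-N)|y|+O(1)$. The function $(N'-N)\operatorname{Re}\sqrt{(z-\alpha)(\beta-z)}$ is harmonic in the same domain, has the same growth, and vanishes on the boundary. Apply the minimum principle to their bounded difference. ∎

### C. From potentials to polynomials

In this subsection, $N>r$ is an integer.

**Lemma 2.** *There is an absolute $c_0>0$ with the following property. For each $x\in E_N$, there is a polynomial $W_x\ge0$ of degree $N$, vanishing on $S$ and having only real zeros, such that*
$$W_x(t)\le C(1+N|t-x|)^4\quad(t\in\mathbb R),\qquad |W_x(x+iy)|\ge1, \tag{9}$$
$$|W_x(\xi+iy)|\ge ce^{-CN|y|}\quad\text{if }|\xi-x|\le|y|+c_0/N. \tag{10}$$
*It depends measurably and periodically on $x$. In particular, $\operatorname{dist}(S,E_N)>c_0/N$.*

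*Proof:* Translate so that $x=0$. Put
$$L(s)=\tfrac12\int_0^s d\lambda_N,\qquad f=\lfloor L+\tfrac12\rfloor-L.$$
The function $L$ is nondecreasing and $N/(2\pi)$-Lipschitz, and $f$ is periodic with $|f|\le1/2$. The function $\lfloor L+\frac12\rfloor$ has $N-r$ jumps per period, none at $0$. Let $Z$ consist of these points and $S$, and set
$$W_0(z)=\prod_{s\in Z}\frac{\sin^2((z-s)/2)}{\sin^2(s/2)}.$$
The jumps are quantiles of $\lambda_N$, which gives measurability. Each factor has modulus at least $1$ on the imaginary axis.

For $|t|\le\pi$ with $t\notin Z$, integration by parts gives
$$\log W_0(t)=-w_N(t)+2H(t)-2H(0),$$
where
$$H(t)=\int_0^\pi\big(f(t-v)-f(t+v)\big)\tfrac12\cot\tfrac v2\,dv.$$
Monotonicity of the floor function gives $f(t-v)-f(t+v)\le\min(1,Nv)$. Since $|f|\le|L|$, we also have $|f(-v)-f(v)|\le\min(1,Nv)$. The range $v\le2|t|$ therefore contributes at most $2\log(1+N|t|)+C$ to $H(t)-H(0)$. The remaining range contributes at most $C$, because the two truncated cotangent kernels differ by $O(1)$ in $L^1$. This proves (9).

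For a suitable $C\ge1$, the function
$$h(z)=\frac{W_0(z)e^{iNz}}{C(1-iNz)^4}$$
is zero-free and bounded by $1$ in the upper half-plane, and $|h(iy)|\ge ce^{-5Ny}$. Harnack's inequality for $-\log|h|$, together with conjugate symmetry, gives (10) when $|\xi|\le2|y|$.

In the remaining case, $|\xi+iy|\le3c_0/N$. Since $W_0(0)=1$ and $|W_0|\le C$ on $|z|\le1/N$, Cauchy's estimate gives $|W_0(\xi+iy)|\ge1/2$ if $c_0$ is small. ∎

Write $\zeta=\xi+i\eta$, and let $x(\xi)$ be the point of $E_N$ nearest to $\xi$, choosing the left one in a tie.

**Lemma 3.** *Let $M>0$. Let $G$ be locally Lipschitz on $\mathbb C$, $2\pi$-periodic, and $O(e^{M|\operatorname{Im}z|})$. Suppose*
$$\gamma(\zeta)=e^{-M|\eta|}\left|\frac{\bar\partial G(\zeta)}{W_{x(\xi)}(\zeta)}\right|$$
*is essentially bounded. Then there is a polynomial $Q_0$ of degree at most $N+14M$ such that, for real $t$,*
$$|Q_0(t)-G(t)|\le C\int_{\mathbb C}\frac{\gamma(\zeta)\,W_{x(\xi)}(t)\,e^{-M|\eta|}}{|t-\zeta|\,(1+M|t-\zeta|)^6}\,d\xi\,d\eta. \tag{11}$$
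*In particular, $Q_0=G$ on $S$.*

*Proof:* With $\operatorname{sinc}z=(\sin z)/z$, let
$$\mathcal K(z,\zeta)=\operatorname{sinc}^6(M(z-\zeta))\,e^{-8iM\operatorname{sgn}(\eta)(z-\zeta)}.$$
Then $|\mathcal K(z,\zeta)|\le Ce^{14M|\operatorname{Im}z|-2M|\eta|}(1+M|z-\zeta|)^{-6}$. Define
$$s(z)=\frac1\pi\int_{\mathbb C}\bar\partial G(\zeta)\,\frac{W_{x(\xi)}(z)}{W_{x(\xi)}(\zeta)}\,\frac{\mathcal K(z,\zeta)}{z-\zeta}\,d\xi\,d\eta.$$
The $W_x$ are uniformly bounded on $\mathbb R$ for fixed $N$. Hence $s$ is continuous, periodic, and $O(e^{(N+14M)|\operatorname{Im}z|})$.

The factor multiplying $\bar\partial G(\zeta)/(\pi(z-\zeta))$ is entire in $z$ and equals $1$ at $z=\zeta$. Thus $\bar\partial s=\bar\partial G$. The function $Q_0=G-s$ is entire and periodic, and its growth makes it a polynomial of the stated degree. The bound on $\mathcal K$ gives (11). ∎

### D. Resolution limit for real signs

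*Proof of Theorem 1:* Let $n=n^\star$, and let $Q$ be a real certificate of degree at most $n$. By (5), $-\log(1-Q^2)$ is a barrier at level $2n$. It vanishes at a zero of $Q$ in every transition gap, so $N^\star\le2n$. Lemma 2 at level $\lfloor N^\star\rfloor+1$ gives $N^\star\Delta\ge c$. It remains to prove the relative error bound, which then also gives $n^\star\le CN^\star$.

*Step 1: a barrier from the derivative.* Bernstein's inequality gives $|Q'|\le n$, and hence $n\Delta\ge2$ as in [7]. Fix a transition gap $(\alpha,\beta)$ of length $\ell$, and a point $x_0$ in it with $|Q'(x_0)|=2/\ell$.

Let $J=\{j:u_{j+1}\ne u_j\}$, with cyclic indices. The points $\theta_j$, $j\in J$, are $\Delta$-separated. The derivative $Q'$ vanishes on $S$. By Rolle's theorem, it also vanishes at some $\xi_j\in(\theta_j,\theta_{j+1})$ for each $j\notin J$. Define on $\mathbb T$
$$v_0=-\log|Q'/n|,\qquad v_1=\sum_{j\notin J}U^{\delta_{\theta_j}-\delta_{\xi_j}}+\text{const},\qquad v_2=\sum_{j\in J}\psi\Big(\frac{\cdot-\theta_j}{\Delta}\Big),$$
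where the constant makes $P_{1/n}v_1(x_0)=0$. By (2), (5) and (6), the sum $v=v_0+v_1+v_2$ satisfies
$$\Lambda v+n+C/\Delta\ge2\pi\nu.$$

We now make this function nonnegative. Up to sign, a harmonic conjugate of $P_yv_1(x)$ is $\pi$ times the Poisson integral of the indicator of $\bigcup_{j\notin J}(\theta_j,\xi_j)$. Its gradient in $(x,y)$ is therefore at most $C/y$. Integrating this bound, and using (3) and $v_0,v_2\ge0$, we obtain
$$v(t)\ge P_{1/n}v_1(t)-C\ge-C\log(2+n|t-x_0|),\qquad |t-x_0|\le\pi.$$
Let
$$v_3(t)=C_1\log\left(n\left|2\sin\frac{t-x_0+i\Delta}{2}\right|\right).$$
For a large absolute $C_1$, we have $v+v_3\ge0$, and (2) gives $\Lambda v_3\ge-C/\Delta$. Thus $v+v_3$ is a barrier at a level $n_1=n+C/\Delta$. Enlarging $C$, we may assume $n_1>r$.

*Step 2: the lower bound.* By (3), $P_{1/n}v_0(x_0)\le1+\log(n\ell/2)$. Also $P_{1/n}(v_2+v_3)(x_0)\le C\log(n\Delta)$. For $v_3$ this follows from (2). For $v_2$ it follows from the separation and
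$$v_2(t)\le C\log(n\Delta)+C\sum_{j\in J}\log^+\frac1{n|t-\theta_j|}.$$
Minimality of $w_{n_1}$ now gives
$$P_{1/n}w_{n_1}(x_0)\le C\log(n\ell).$$

Suppose the gap misses $E_N$ for some $N>n_1$. Apply (8) at the points between $1/(4n)$ and $1/(2n)$ from $x_0$, in the direction of the farther endpoint. This gives $P_{1/n}w_{n_1}(x_0)\ge c(N-n_1)\sqrt{\ell/n}$. Consequently,
$$N\le n+\frac C\Delta+Cn\frac{\log(n\ell)}{\sqrt{n\ell}}\le n+Cn^{3/4}\Delta^{-1/4}.$$
The gap was arbitrary, so $N^\star$ obeys the last bound. If $n\le N^\star$, it follows that $N^\star-n\le CN^\star(N^\star\Delta)^{-1/4}$. If $n>N^\star$, this is trivial.

*Step 3: room for the sign changes.* For the upper bound, put
$$\epsilon=(N^\star\Delta)^{-1/4},\quad N_0=(1+\epsilon)N^\star,\quad N=\lceil(1+\epsilon)N_0\rceil,\quad h=c_1\epsilon^2\Delta.$$
Here $\epsilon\le C$. Also $\epsilon N^\star\ge1$, since $N^\star\ge2$ and $\Delta\le\pi$. Hence $N\le(1+C\epsilon)N^\star$. Take the absolute constant $c_1$ small enough that $h\le\Delta/8$.

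We claim that $E_N$ contains an interval of length $h$ in each transition gap $(\alpha,\beta)$. Choose $x_0\in E_{N_0}$ in the gap, and assume by symmetry that $\beta-x_0\ge\Delta/2$. If $x_0+h\notin E_N$, Lemma 1 shows that $(x_0+h,\beta)$ misses $E_N$. Then (8) gives
$$w_{N_0}\ge\epsilon N_0\sqrt{h\Delta/8}\quad\text{on }[x_0+2h,x_0+3h].$$
By (7), $\epsilon\sqrt{h\Delta/8}\le9\pi h$, which is false for small $c_1$. So $[x_0,x_0+h]\subset E_N$.

*Step 4: a certificate.* Choose a smooth $g:\mathbb T\to[-1,1]$ with $g(\theta_j)=u_j$, locally constant outside these intervals, and with $|g^{(k)}|\le Ch^{-k}$ for $k\le4$. Let
$$G(x+iy)=\sum_{k=0}^3g^{(k)}(x)\frac{(iy)^k}{k!},\qquad M=K\epsilon N^\star,$$
where $K\ge1$ is a large absolute constant. Then $\bar\partial G=g^{(4)}(x)(iy)^3/12$ vanishes unless $x\in E_N$. By (9),
$$\gamma(\zeta)\le Ch^{-4}M^{-2}|\eta|\,\mathbf 1_{E_N}(\xi).$$

The function $\omega(s)=\operatorname{sinc}^6s+\operatorname{sinc}^6(s-\pi/2)$ is comparable to $(1+|s|)^{-6}$ on $\mathbb R$. Using $|\eta|\le|t-\zeta|$ in (11) and integrating in $\eta$, we get
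$$|Q_0(t)-g(t)|\le V(t):=\frac{C}{(Mh)^4}\int_{E_N}W_\xi(t)\,\omega(M(t-\xi))\,M\,d\xi,$$
where $E_N$ is lifted to $\mathbb R$.

The error bound $V$ is itself a polynomial, because it is periodic and entire of exponential type at most $N+6M$. It is nonnegative and vanishes on $S$. Since $Mh=c_1K/\epsilon$ and $1+N/M\le C/\epsilon$, (9) gives
$$V\le C(Mh)^{-4}(1+N/M)^4\le CK^{-4}.$$
By Jackson's theorem, a real polynomial $T$ of degree at most $M$ satisfies $|T-g|\le C/(Mh)$. Fix $K$ so that $V\le1/12$ and $|T-g|\le1/4$, and put
$$\widetilde Q=\operatorname{Re}Q_0-4TV.$$

Then $\widetilde Q=g$ on $S$, and $|\widetilde Q-g|\le6V\le1/2$ on $\mathbb T$. This gives $|\widetilde Q|\le1$ where $|g|\le1/2$. Where $g\ge1/2$, we have $T\ge1/4$, so
$$0\le\widetilde Q\le g+V-4TV\le1.$$
The case $g\le-1/2$ is symmetric. Thus $\widetilde Q$ is a nonconstant real certificate, and Proposition 1 gives $n^\star\le N+14M\le(1+C\epsilon)N^\star$. ∎

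### E. Density formulas

Distances in this subsection are measured on $\mathbb T$. Let $N(x)=\inf\{N>r:x\in E_N\}$.

**Lemma 4.** *For every $x\notin S$, we have $B(x)/5\le N(x)\le CB(x)$.*

*Proof:* Let $x\in E_N$, and let $I$ be $5N$-dense. For $t\in I$, apply Jensen's formula to $w_N$ on the circle $|z-t|=e|I|$. Since $w_N(z)\ge-N|\operatorname{Im}z|$,
$$w_N(t)\ge2\nu(I)-\frac{2e}{\pi}N|I|\ge8N|I|.$$
For disjoint such arcs at distances $d_I$ from $x$, (7) yields
$$\sum_I\frac{|I|^2}{d_I(d_I+|I|)}\le\frac\pi8.$$
This forces $|I|\le d_I$, and then $\sum|I|^2/d_I^2\le\pi/4$. So $B(x)\le5N$.

Conversely, take $x=0$ and $N>B(0)$. No arc whose closure contains $0$ is $N$-dense. Bisect $[0,2\pi)$ repeatedly, and let $\mathcal I$ be the family of maximal $N$-dense dyadic arcs. They are disjoint, cover $S$, and satisfy $\nu(I)\le2N|I|$.

Each $I\in\mathcal I$ lies in one of the arcs $A=[2^{-k}\pi,2^{1-k}\pi)$ or $A=[-2^{1-k}\pi,-2^{-k}\pi)$, with $k\ge1$. For each such $A$ meeting $S$, define
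$$\rho_A(s)=\max_{I\in\mathcal I,\ I\subset A}\frac{|I|^3}{(|I|+\operatorname{dist}(s,I))^2}.$$
Then $\rho_A\le|A|=\operatorname{dist}(0,A)$, and $\rho_A\ge|I|$ on each $I\in\mathcal I$ contained in $A$. Using the arc that attains the maximum at $s$, we also find
$$\rho_A(t)\ge\rho_A(s)\left(1+\frac{|t-s|}{\rho_A(s)}\right)^{-2}. \tag{12}$$

Put $\rho_j=\rho_A(\theta_j)$ for $\theta_j\in A$, and let
$$w=2\sum_j\psi\big((\cdot-\theta_j)/\rho_j\big).$$
This function is nonnegative and vanishes near $0$. By (12), $\rho_A$ varies by a factor of at most $4$ on each $I\in\mathcal I$ contained in $A$. Hence (6) and $\nu(I)\le2N|I|$ give
$$\Lambda w\ge2\pi\nu-CN\sum_A\Sigma_A,\qquad \Sigma_A(t)=\int_A\frac{\rho_A(s)\,ds}{\rho_A(s)^2+|t-s|^2}.$$

Fix $t$ and write $p=\rho_A(t)$. If $|t-s|\le p$, then (12), with $s$ and $t$ exchanged, gives $\rho_A(s)\ge p/4$. If $|t-s|>p$, then (12) gives $\rho_A(s)\le4p^{1/3}|t-s|^{2/3}$. Integrating over the two ranges shows that $\Sigma_A(t)\le C$.

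All but at most six of the arcs $A$ satisfy $\operatorname{dist}(t,A)\ge|A|/2$. For these,
$$\Sigma_A(t)\le\frac4{|A|^2}\int_A\rho_A\le\frac C{|A|^2}\sum_{I\subset A}|I|^2\le C\sum_{I\subset A}\frac{|I|^2}{\operatorname{dist}(0,I)^2}.$$
By (4), $\sum_A\Sigma_A\le C$. Thus $w$ is a barrier at a level $CN>r$, and $0\in E_{CN}$. ∎

*Proof of Theorem 2:*

1) Clearly $N^\star\le\max N(x)$, where the maximum is over the midpoints of the transition gaps. Conversely, let $N>N^\star$, and suppose the midpoint of a transition gap of length $\ell$ is not in $E_{KN}$, where $K>1$. By Lemma 1, one half of the gap misses $E_{KN}$. By (8), the integral of $w_N$ over that half is at least $c(K-1)N\ell^2$. The gap contains a point of $E_N$, so (7) bounds this integral by $\pi N\ell^2$. Hence $K\le C$, and $\max N(x)\le CN^\star$. Now apply Lemma 4 and Theorem 1.

2) The quantity $\sqrt{2m+1}\,\Phi_m(x)$ is the maximum of $|R(x)|$ over polynomials of degree at most $m$ that vanish on $S$ and whose coefficients have $\ell_2$ norm at most $1$.

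Let $Q$ be a real certificate of degree at most $n=n^\star$, and let $x$ be one of its zeros in a transition gap. The polynomial $(1-Q(t)^2)\sum_{|k|\le n}e^{ik(t-x)}$ has value $2n+1$ at $x$ and coefficient norm at most $\sqrt{2n+1}$. So $\Phi_{3n}(x)^2\ge1/3$, and $m^\star\le3n^\star$.

Conversely, suppose $\Phi_m(x)\ge1/2$, and take a maximizing $R$. Then $-\log(|R|^2/(2m+1))$ is a barrier at level $2m$, so $w_{3m}(x)\le\log4$. Bernstein's inequality gives $\operatorname{dist}(x,S)\ge1/(2m)$. If the gap containing $x$ missed $E_{6m}$, then (8) would give $w_{3m}(x)\ge3/2>\log4$. Hence $N^\star\le6m^\star$.

3) An arc containing both signs contains the midpoint of a transition gap, so $B\ge D$.

Fix such a midpoint $x$. At most $2D\varrho$ sources lie within distance $\varrho$ of it, and none is closer than $1/D$. For $K\ge4$, a $KD$-dense arc at distance $d$ from $x$ therefore has $|I|\le d$ and $d\ge1/(2D)$. Disjoint such arcs with $\varrho\le d<2\varrho$ have total length at most $\min(8D\varrho,r)/(KD)$. Summing over $\varrho=2^i/(2D)$ bounds the sum in (4) by
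$$K^{-2}\sum_{i\ge0}\min(8,2^{1-i}r)^2\le CK^{-2}\log r.$$
Thus $B\le CD\sqrt{\log r}$.

Equispaced alternating signs attain the lower order, with a cosine as certificate. Example 1 3) attains the upper order. ∎

### F. Resolution limit for complex signs

*Proof of Theorem 3:* We first prove necessity. Let $Q$ be a certificate of degree at most $n=n^\star$. Put $N=7n$, which exceeds $r$ by Proposition 1. Write $f^*(z)=\overline{f(\bar z)}$, and let $R=1-QQ^*$. Either $R\equiv0$ or $-\log R$ is a barrier at level $N$. In both cases, the Poisson inequality gives
$$\log|R(x+iy)|\le N|y|-P_{|y|}w_N(x).$$

Let $(t_0-\rho,t_0+\rho)$ be a cell at level $19N$. For $|x+iy-t_0|\le2\rho$, (8) implies
$$P_{|y|}w_N(x)\ge\frac{|y|}{9\pi\rho^2}\cdot18N\cdot\frac{\pi\rho^2}{2}=N|y|.$$
So $|R|\le1$ on this disc. The cell contains a point of $S$, where $R$ vanishes. The Schwarz-Pick lemma then gives $|R|\le10/11$ for $|z-t_0|\le3\rho/2$.

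On this smaller disc, $|QQ^*|\ge1/11$ and $|Q|,|Q^*|\le e^{2n\rho}$. Thus $Q$ has a holomorphic logarithm $f$ with $|\operatorname{Re}f|\le2n\rho+\log11$. Lemma 2 gives $\rho\ge c_0/(19N)$, so the gradient estimate for harmonic functions yields
$$|f'(z)|\le C(n+1/\rho)\le CN,\qquad |z-t_0|<\rho.$$
The function $\phi=(f-f^*)/(2i)$ is real on the cell, satisfies $|\phi'|\le CN$, and has $e^{i\phi(\theta_j)}=u_j$. The signs are therefore $CN$-coherent.

For sufficiency, suppose the signs are $N$-coherent. Rounding up, we may take $N$ to be an integer. Let
$$\chi(x+iy)=\min\left\{1,\ \frac N{c_0}\big(\operatorname{dist}(x,E_N)-|y|\big)_+\right\}.$$
The set $\{\chi>0\}$ consists of disjoint open squares whose diagonals are the cells. Each lies in the disc of Definition 4. Put $G=\chi e^{i\phi}$ on each square and $G=0$ elsewhere. Then $G$ is Lipschitz and periodic, and $G(\theta_j)=u_j$ by Lemma 2.

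Since $|\operatorname{Im}\phi(\zeta)|\le N|\eta|$, we have $|\bar\partial G|\le CNe^{N|\eta|}$. Moreover, $\bar\partial G$ vanishes unless $|\xi-x(\xi)|\le|\eta|+c_0/N$. By (10), Lemma 3 applies with $M=CN$ and $\gamma\le CN$. On the same set, (9) gives $W_{x(\xi)}(t)\le C(1+N|t-\zeta|)^4$. We obtain a polynomial $Q_0$ of degree at most $CN$ with $Q_0(\theta_j)=u_j$ and
$$|Q_0(t)|\le1+CN\int_{\mathbb C}\frac{d\xi\,d\eta}{|t-\zeta|(1+N|t-\zeta|)^2}\le C_2.$$

It remains to reduce this bound to $1$. Fix $m\equiv1\pmod4$ with $C_2\sin(\pi/(2m))\le1$, and let $T_m$ be the algebraic Chebyshev polynomial. The algebraic polynomial $q(s)=T_m(s\sin(\pi/(2m)))$ is odd, has $q(1)=1$, and satisfies $|q|\le1$ on $[0,C_2]$. Since $q(s)/s$ is an algebraic polynomial in $s^2$,
$$Q(t)=Q_0(t)\,\frac{q(|Q_0(t)|)}{|Q_0(t)|}\left(1-\prod_{j=1}^r\sin^2\frac{t-\theta_j}{2}\right)$$
is a trigonometric polynomial of degree at most $CN$. It equals $u_j$ at $\theta_j$ and has modulus less than $1$ off $S$. Proposition 1 gives $n^\star\le CN$. ∎

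## V. CONCLUSIONS

For line spectral atoms, the support determines a nested family of resolution cells, and recovery is governed by the behavior of the signs within each cell. This places separated measures, positive measures and signed clusters under one criterion. It also shows that clusters at many distances from a sign change can jointly prevent recovery, even when no arc containing both signs is crowded.

Several questions remain. When $N^\star\Delta$ is bounded, Theorem 1 determines the critical degree only up to a constant, so it does not give the best constant for uniformly separated supports. We do not claim that the exponent $1/4$ is optimal, and we have no asymptotically exact version of Theorem 3. Stability under noise and an analogue of the cells for multidimensional atoms are not addressed here.
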